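# A Separation Proof of Directional Lipschitz Stability for Convex Programs in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** A lower semicontinuous convex function on a Hilbert space is minimized subject to $Ax=y$, with $A$ bounded and onto, under two-sided quadratic growth conditions at an optimal point. The right-hand side moves in a direction in which the value function has a finite derivative. We give a short proof of Hilout's Lipschitz estimate for the optimal solutions, and of his second-order bounds for the value function, stated with lower and upper limits. One separating hyperplane replaces the computation and expansion of conjugate functions. The Lipschitz estimate is obtained without passing to the limit, and with a smaller constant in the case where it involves a Lagrange multiplier.

**Keywords:** Convex program, directional stability, value function, quadratic growth, separation theorem.

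## 1. Introduction

Hilout [4], extending finite-dimensional work of Janin and Gauvin [5], estimated how fast the solution of a nonsmooth convex program moves when its equality constraint is perturbed in a fixed direction. His method, which he attributes to [5], compares the objective with models $g=w+\frac k2|\cdot|^2$, where $w$ is sublinear. One computes $g^*$, then $(g^*\circ A^*)^*$, and then the second-order expansion of the latter in two cases. We show that these steps can all be omitted. Separation produces one feasible ray, and the estimate follows by comparing the optimal solution with a point of that ray.

Let $H$ and $W$ be real Hilbert spaces, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $A:H\to W$ be bounded, linear and onto, and let $f:H\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous. The problem and its value function are
$$v(y)=\inf\{f(x): Ax=y\}.\tag{1}$$
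Let $x_0$ be optimal for $y=y_0$, with $f(x_0)$ finite, and write
$$w(u)=Df(x_0,u)=\lim_{t\searrow0}\frac{f(x_0+tu)-f(x_0)}{t}.$$
The growth conditions of [4] are that, for some $\rho,R>0$ and all $u\in H$,

**H1:** $\quad f(x_0+u)\ge f(x_0)+w(u)+\frac\rho2|u|^2$,

**H2:** $\quad f(x_0+u)\le f(x_0)+w(u)+\frac R2|u|^2$.

We fix $h\in W$ such that $d=Dv(y_0,h)$ is finite, as a second-order expansion of $v$ requires. If $f$ is real-valued, then $v$ is convex and real-valued, so every $h$ qualifies. All these assumptions are in force in §2 and §3.

We use two textbook facts.

**(a)** If a nonempty convex set $C$ in a Hilbert space misses a nonempty open convex cone $K$, then some continuous linear form is $\le0$ on $C$ and $>0$ on $K$. This is the separation theorem [7, Theorem 3.4]; the separating level can be taken to be $0$ because $K$ is an open cone.

**(b)** The directional derivative is the support function of the subdifferential:
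$$w(u)=\sup\{\langle\sigma,u\rangle:\sigma\in\partial f(x_0)\}.\tag{2}$$
This holds whenever $w$ is lower semicontinuous and never $-\infty$, in particular for finite continuous $f$ [9, §2.4]. In our setting H2 gives both properties, since it shows that $w(u)=\sup_{t>0}\{t^{-1}(f(x_0+tu)-f(x_0))-\frac R2t|u|^2\}$.

By (2) and H1, $f$ is coercive, so (1) has a solution whenever $v(y)<\infty$. We let $x(y)$ be any solution.

Put $A^\sharp=A^*(AA^*)^{-1}$, $a=A^\sharp h$ and $P=1_H-A^\sharp A$. Then $P$ is the orthogonal projection onto $\ker A$, and it vanishes on $A^*(W)$. We have $Aa=h$, and every solution of $Au=h$ decomposes orthogonally as $u=a+Pu$. The estimates are expressed through the set
$$\Sigma=\{\sigma\in\partial f(x_0):\langle\sigma,a\rangle>d\}$$
of [4] and the possibly infinite numbers
$$s=\sup_{\sigma\in\Sigma}\frac{\langle\sigma,a\rangle-d}{|P\sigma|},\qquad L=\big(|a|^2+s^2\big)^{1/2},\tag{3}$$
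with $s=0$ if $\Sigma=\emptyset$. No denominator vanishes. Indeed, a subgradient with $P\sigma=0$ gives $v(y_0+th)\ge v(y_0)+t\langle\sigma,a\rangle$, so it is not in $\Sigma$.

Our Theorem 3.2 is the main theorem of [4], slightly strengthened, and our Theorem 3.1 is its companion for the value function. They have the same numbers there. Three points in the wording of [4] have to be made precise, and §4 shows that its statements are false otherwise.

- The subgradient $\sigma_0$ of Theorem 3.2 belongs to $A^*(W)$, as it does in [4, Lemma 2.1].
- The limit in Theorem 3.1 stands for the lower and upper limits.
- The function $f$ is lower semicontinuous.

## 2. Second-order estimates

**Lemma 2.1.** *If $s<\infty$, there is $u\in H$ with $Au=h$, $w(u)\le d$ and $|u|\le L$.*

*Proof.* In $\ker A\times\mathbb R$, consider the convex set and the open convex cone
$$C=\{(P\sigma,\ \langle\sigma,a\rangle-d):\sigma\in\partial f(x_0)\},\qquad K=\{(p,r):r>s|p|\}.$$
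They are disjoint by the definition of $s$. By (a), some form $(p,r)\mapsto\langle z,p\rangle+\lambda r$, with $z\in\ker A$, is $\le0$ on $C$ and $>0$ on $K$. Since $(0,1)\in K$, we may scale it so that $\lambda=1$.

The form vanishes at $(-z,|z|^2)$, so this point is not in $K$. Hence $|z|\le s$, and $u=a+z$ satisfies $Au=h$ and $|u|\le L$. The inequality on $C$ says that $\langle\sigma,u\rangle\le d$ for all $\sigma\in\partial f(x_0)$. By (2), $w(u)\le d$. ∎

From now on, $t$ is a positive number with $v(y_0+th)<\infty$. This covers all small $t>0$, and all $t>0$ if $f$ is real-valued. We set
$$u_t=\frac{x(y_0+th)-x_0}{t},\qquad \Delta(t)=\frac{2}{t^2}\big(v(y_0+th)-v(y_0)-td\big).$$

**Lemma 2.2.** *For every such $t$,*
$$\rho|u_t|^2\le\Delta(t)\le RL^2 .$$

*Proof.* Since $Au_t=h$, we have $v(y_0+\tau h)\le f(x_0+\tau u_t)$ for all $\tau\ge0$, with equality at $\tau=0$. Hence $d\le w(u_t)$. Condition H1 at $tu_t$ reads
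$$\frac2t\big(w(u_t)-d\big)+\rho|u_t|^2\le\Delta(t),\tag{4}$$
which gives the first inequality.

For the second we may assume $s<\infty$. With $u$ from Lemma 2.1, H2 gives, for every $t>0$,
$$v(y_0+th)\le f(x_0+tu)\le v(y_0)+td+\tfrac R2t^2L^2 .\qquad∎$$

## 3. Lipschitz stability

We begin with the value function. The two cases of [4, Theorem 3.1] become one statement, since $L^2$ is the coefficient of $\rho$ and $R$ in both.

**Theorem 3.1.** *Under the assumptions of §1, and whether or not $L$ is finite, $\liminf_{t\searrow0}|u_t|\ge L$ and*
$$\rho L^2\le\liminf_{t\searrow0}\Delta(t)\le\limsup_{t\searrow0}\Delta(t)\le RL^2 .$$

*Proof.* By the definition of $d$, $t\Delta(t)\to0$. So for each $\sigma\in\Sigma$, (2) and (4) give
$$\langle\sigma,a\rangle-|P\sigma|\,|Pu_t|\le\langle\sigma,u_t\rangle\le w(u_t)\le d+o(1).$$
Hence $\liminf|Pu_t|\ge s$, which also holds when $\Sigma=\emptyset$. As $|u_t|^2=|a|^2+|Pu_t|^2$, we get $\liminf|u_t|\ge L$. Lemma 2.2 gives the rest. ∎

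Lipschitz behaviour of solutions was studied for convex problems by Aubin [1], along a fixed direction in smooth programs by Gauvin and Janin [3], and in Hilbert space by Malanowski [6]. Both ingredients of §2 have precedents. Comparing a feasible path with a growth condition is a standard method, as is relating Lipschitz stability to solvability of the linearized problem; see Bonnans and Shapiro [2, Chapter 4]. Lemma 2.1 is in substance an instance of Simons' description of the least norm of a Lagrange multiplier as a supremum of quotients [8]. Our contribution is to recognize the supremum in Hilout's estimates as one of this kind, which makes the conjugate calculus unnecessary.

The main theorem needs only the two lemmas, not Theorem 3.1.

**Theorem 3.2.** *Under the assumptions of §1, for every $t>0$ with $v(y_0+th)<\infty$ and every optimal solution $x(y_0+th)$,*
$$\frac{|x(y_0+th)-x_0|}{t}\le\sqrt{\frac R\rho}\;L.\tag{5}$$
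*In particular:*

*i) Suppose that $\Sigma\ne\emptyset$, and let $\sigma_0\in\partial f(x_0)\cap A^*(W)$ satisfy $\langle\sigma_0,A^\sharp h\rangle=Dv(y_0,h)$. Then*
$$\frac{|x(y_0+th)-x_0|}{t}\le\sqrt{\frac R\rho}\;M\,\|A^\sharp\|\,|h|,\qquad M=\sup_{\sigma\in\Sigma}\frac{|\sigma-\sigma_0|}{|(1_H-A^\sharp A)(\sigma-\sigma_0)|}.$$

*ii) Suppose that $\Sigma=\emptyset$. Then*
$$\frac{|x(y_0+th)-x_0|}{t}\le\sqrt{\frac R\rho}\;\|A^\sharp\|\,|h|.$$

*Proof.* Lemma 2.2 gives (5). In case ii), $L=|a|\le\|A^\sharp\|\,|h|$.

In case i), let $\sigma\in\Sigma$ and $q=\sigma-\sigma_0$. Then $P\sigma=Pq$ and $\langle\sigma,a\rangle-d=\langle q,a\rangle=\langle q-Pq,a\rangle$. By Cauchy–Schwarz and Pythagoras,
$$|a|^2+\frac{(\langle\sigma,a\rangle-d)^2}{|P\sigma|^2}\le|a|^2\,\frac{|Pq|^2+|q-Pq|^2}{|Pq|^2}=|a|^2\frac{|q|^2}{|Pq|^2}.$$
Taking the supremum gives $L\le M|a|\le M\|A^\sharp\|\,|h|$. ∎

This contains [4, Theorem 3.2], which bounds only the upper limit as $t\searrow0$ and has $(1+M^2)^{1/2}$ in place of $M$.

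**Remark 3.3.** A subgradient $\sigma_0$ as in i) exists when $f$ is finite and continuous. In that case $v$ is continuous, being convex, finite and bounded above by $f\circ A^\sharp$. Therefore $d=\langle\eta,h\rangle$ for some $\eta\in\partial v(y_0)$ [9, §2.4]. Since $f\ge v\circ A$ with equality at $x_0$, we can take $\sigma_0=A^*\eta$. Estimate (5) needs no multiplier.

**Remark 3.4.** The two theorems show that $|x(y_0+th)-x_0|=O(t)$ as $t\searrow0$ if and only if $s<\infty$. If $\rho=R$, they give $|u_t|\to L$.

## 4. Examples

The examples justify the three points listed at the end of §1. In each, $x_0=0$ and $y_0=0$.

**Example 4.1 (the choice of $\sigma_0$).** Let $H=\mathbb R^2$, $W=\mathbb R$, $A\xi=\xi_1$, $h=1$ and
$$f(\xi)=\max\{0,\ 3\xi_2,\ 2\xi_1+\xi_2\}+\tfrac12|\xi|^2 .$$
Here $\rho=R=\|A^\sharp\|=1$ and $a=(1,0)$. The set $\partial f(0)$ is the triangle with vertices $(0,0)$, $(0,3)$ and $(2,1)$. For $0<t\le\frac12$ the solution is $x(t)=(t,-2t)$, so $d=0$ and $|u_t|=\sqrt5$.

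The choice $\sigma_0=(0,0)\in A^*(W)$ gives $M=\sqrt5$, so equality holds in Theorem 3.2 i).

The subgradient $\sigma_0=(0,3)$ also satisfies $\langle\sigma_0,a\rangle=d$, but it is not in $A^*(W)$. For this choice, every $\sigma\in\Sigma$ has $\sigma-\sigma_0=(2\beta,-3\alpha-2\beta)$ with $\alpha\ge0$ and $\beta>0$, and $M^2=2$. The bound of [4] would then be $\sqrt3<\sqrt5$.

**Example 4.2 (lower and upper limits).** Let $H=W=\mathbb R$, $A=1$, $h=1$ and
$$f(x)=x^2(3+\sin\log|x|),\qquad f(0)=0 .$$
This $C^1$ function is convex, because $f''(x)=6+\sin\log|x|+3\cos\log|x|>0$ for $x\neq0$. It satisfies H1 and H2 with $\rho=4$ and $R=8$, and $L=1$. The quotient $\Delta(t)=6+2\sin\log t$ has no limit, and both bounds on it in Theorem 3.1 are attained.

**Example 4.3 (semicontinuity).** Let $\varphi$ be a discontinuous linear form on an infinite-dimensional Hilbert space $E$. Take $H=\mathbb R^2\times E$, $W=\mathbb R\times E$ and $h=(1,0)$. For $x=(\xi_1,\xi_2,e)$, put
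$$Ax=(\xi_1,e),\qquad f(x)=|\xi_2-\xi_1+\varphi(e)|+\tfrac12|x|^2 .$$
Then $f$ is convex and satisfies H1 and H2 with $\rho=R=1$. Since $w$ is nonnegative and vanishes on a dense subspace, $\partial f(0)=\{0\}$. For $0<t\le1$ the solution is $x(th)=(t,t,0)$, so $d=0$ and $\Sigma=\emptyset$. Yet $|u_t|=\sqrt2>1=\|A^\sharp\|\,|h|$. Thus Theorem 3.2 ii) can fail when $f$ is not lower semicontinuous.
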